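\documentclass[oneside,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathscr{X}}
\newcommand{\irr}{irr_{\mathsf{Comp}}}
\newcommand{\red}{\mathrm{red}}
\newcommand{\proofof}[1]{\medskip\noindent\textbf{\large Proof of #1.}}

\title{\bf A sharp threshold for the number of rationales behind menu-invariant compromise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A choice whose compromise-based degree of irrationality (Petralia, 2026) equals $j$ is explained by $j+1$ linear orders. I ask how many of them can be saved by allowing arbitrary rationales, when the choice follows Petralia's \textit{menu-invariant compromise}, which skips the best $i\geq1$ items of a menu. On $n$ alternatives such a choice has $j+1=n-i$. I prove that it needs at least $M-6M^{3/4}$ rationales, where $M=\min\{n-i,(i+1)^2\}$, and that the exponent $3/4$ cannot be lowered. As $n-i\to\infty$, the number $n-i$ is asymptotically optimal if and only if $i\geq(1-o(1))\sqrt n$. The minimum number of rationales is computed exactly when $n-i<\binom{i+3}{2}$. The lower bound comes from a Johnson-type inequality for sequences of sets in which no term is covered by few singletons and \textit{earlier} terms. Its proof strengthens the covering inequality with which Hu and Zhang (2026) settled the strong Erd\H{o}s--Frankl--F\"uredi conjecture.
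\end{abstract}

\section*{Introduction}

When no single preference accounts for the behavior of a decision maker (DM), the analyst may attribute several preferences to her, and look for the shortest list that explains the data. The length $r(c)$ of this list is the index that Kalai, Rubinstein, and Spiegler (2002) attach to a choice $c$. Their rationales are arbitrary, and so they may be hard to interpret. Petralia (2026) admits only the \textit{compromises} on one preference, which send an initial segment of it to the bottom, upside down. His degree of irrationality $\irr(c)$ measures how long a segment has to be moved. Since the compromises of depth $0,\dots,\irr(c)$ explain $c$,
\begin{equation}\label{EQ:basic}
r(c)\leq \irr(c)+1 .
\end{equation}

This paper studies how far \eqref{EQ:basic} can be improved for the second model in Petralia's work, \textit{menu-invariant compromise of extent $i$}. Here the DM passes over the best $i$ available items and takes the next one, or the worst one if the menu is too small. Two examples show that the answer depends heavily on $i$.

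\begin{example}[Never the best]\label{EX:second}
A guest ranks four dishes as $w\rhd x\rhd y\rhd z$, and out of courtesy takes the second best on the table:
$$w\underline{x}yz,\;\; w\underline{x}y,\;\; w\underline{x}z,\;\; w\underline{y}z,\;\; x\underline{y}z,\;\; w\underline{x},\;\; w\underline{y},\;\; w\underline{z},\;\; x\underline{y},\;\; x\underline{z},\;\; y\underline{z}.$$
This choice has degree $2$, so \eqref{EQ:basic} offers three orders. Two are enough, namely $x\succ_1 z\succ_1 y\succ_1 w$ and $y\succ_2 z\succ_2 x\succ_2 w$. The dish $z$ heads neither of them, but it borrows the first order against $y$ and the second against $x$.
\end{example}

\begin{example}[A large assortment]\label{EX:large}
Two consumers choose among $100$ products. The first always takes the second best on offer. The other follows menu-invariant compromise of extent $12$. By the results below, their degrees of irrationality are $98$ and $87$. The first consumer needs only $7$ rationales, whereas the second needs exactly $80$.
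\end{example}

Borrowing rationales becomes harder as the extent grows, and I locate the point at which it stops being useful. On $n$ alternatives, inequality \eqref{EQ:basic} is asymptotically tight, as $n-i\to\infty$, exactly when $i\geq(1-o(1))\sqrt n$. The main step is the inequality
$$\bigl(\irr(c)+1-r(c)\bigr)\cdot\bigl((i+1)^2-r(c)\bigr)\;\leq\;26\,(i+1)\,r(c),$$
valid for every ground set and every extent $i\geq1$. For large $i$, constructions show that it gives the right order of magnitude of the saving, from the first saved rationale to the vicinity of the threshold.

These results bear on two bodies of work. For multi-self models, they extend the analysis of the second-best procedure by Kalai, Rubinstein, and Spiegler (2002) to higher extents, and they identify when the restriction to compromises costs almost nothing. For extremal set theory, they give a sharp threshold for a one-sided version of cover-free families. The corresponding two-sided problem was posed by Erd\H{o}s, Frankl, and F\"uredi (1985), and solved by Huang and Liu (2026) and Hu and Zhang (2026). Their theorems are false in the one-sided setting, and a new inequality is needed.

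Section~\ref{S:prelim} fixes the notation. Section~\ref{S:char} computes the degree of irrationality of menu-invariant compromise, and characterizes its number of rationales. Section~\ref{S:main} contains the lower bound and the matching constructions. Section~\ref{S:lit} discusses earlier work, and Section~\ref{S:end} lists what remains open. Proofs are in the Appendix.

\section{Preliminaries}\label{S:prelim}

Let $X$ be a set of $n$ alternatives, and let $\X$ be the family of its nonempty subsets, called \textit{menus}. A \textit{choice} is a map $c\colon\X\to X$ with $c(A)\in A$ for all $A$. For a strict linear order $\rhd$ on $X$, the best element of $A$ is $\max(A,\rhd)$. A family of linear orders, or \textit{rationales}, \textit{explains} $c$ if every menu $A$ satisfies $c(A)=\max(A,\succ)$ for some $\succ$ in the family. The least size of such a family is $r(c)$.

\begin{definition}[Petralia, 2026]
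Let $x_1\rhd\cdots\rhd x_n$. For $0\leq j\leq n-1$, the \textit{$j$-th compromise} $\rhd_j$ ranks the alternatives, from best to worst, as $x_{j+1},\dots,x_n,x_j,\dots,x_1$. The \textit{compromise-based degree of irrationality} $\irr(c)$ is the least $j$ such that $\{\rhd_0,\dots,\rhd_j\}$ explains $c$ for some $\rhd$.
\end{definition}

Inequality \eqref{EQ:basic} is immediate.\footnote{It appears in Petralia (2026, Section 4) without the term $+1$. That term accounts for $\rhd_0$: a rationalizable choice has $r(c)=1$ and $\irr(c)=0$.} I call its slack
$$\red(c)=\irr(c)+1-r(c)$$
the \textit{redundancy} of $c$. The next definition uses the satisficing form of Petralia's menu-invariant model.

\begin{definition}[Petralia, 2026]
A choice $c$ has \textit{menu-invariant compromise of extent $i$} if there is a linear order $\rhd$ such that $c(A)$ is the $(i+1)$-th best element of $A$ when $|A|>i$, and the worst element of $A$ otherwise.
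\end{definition}

Extent $0$ is ordinary maximization. From now on, \textbf{$c$ has menu-invariant compromise of extent $i$, with $1\leq i\leq n-1$}, and
$$k=i+1,\qquad m=n-i.$$
So $k$ is the position that the DM aims at, and $m$ is the number of alternatives that can occupy that position.

\section{Rationales for menu-invariant compromise}\label{S:char}

Petralia notes that extent and degree are different measures of compromise. For positive extents they in fact move in opposite directions.

\begin{lemma}\label{L:degree}
$\irr(c)=n-1-i$. Hence $\red(c)=m-r(c)$.
\end{lemma}

The number of rationales depends on how they can be shared among alternatives. The following notions describe this sharing.

\begin{definition}\label{D:seq}
A sequence $F_1,\dots,F_N$ of subsets of a finite set $T$ of \textit{points} is
\begin{enumerate}[\rm(i)]
\item \textit{ordered $i$-cover-free} if no $F_j$ is contained in the union of at most $i$ earlier terms (in particular, no term is empty);
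\item \textit{$k$-resistant} if no $F_j$ is contained in the union of fewer than $k$ sets, each of which is an earlier term or a singleton.
\end{enumerate}
The greatest length of a $k$-resistant sequence on $t$ points is denoted by $N_k(t)$.
\end{definition}

Points stand for rationales, and $F_j$ for the rationales available to the alternative of rank $i+j$. Whenever this alternative is chosen, it must overtake up to $i$ better ones. It therefore needs a rationale that none of them owns.

\begin{theorem}\label{T:char}
For every positive integer $t$, the following are equivalent:
\begin{enumerate}[\rm(i)]
\item $r(c)\leq t$;
\item there is an ordered $i$-cover-free sequence of length $m$ on $t$ points;
\item $t+N_k(t)\geq m$.
\end{enumerate}
\end{theorem}

Example~\ref{EX:second} corresponds to the sequence $\{1\},\{2\},\{1,2\}$. More generally, for $i=1$ a longest ordered cover-free sequence lists all nonempty subsets of $T$ by increasing size. This gives $r(c)=\lceil\log_2 n\rceil$, and recovers the logarithmic growth found by Kalai, Rubinstein, and Spiegler (2002, Proposition 3).

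\begin{remark}
The proof shows that a shortest explanation can always be built from orders that move \textit{some set} of alternatives to the bottom of $\rhd$, upside down. These differ from compromises only because the set need not be an initial segment.
\end{remark}

\section{The redundancy of compromises}\label{S:main}

\subsection{A general lower bound}

The main result says that $r(c)$ cannot lie far below both $m$ and $k^2$.

\begin{theorem}\label{T:main}
Every $k$-resistant sequence of length $N$ on $t$ points satisfies
\begin{equation}\label{EQ:johnson}
t\geq\frac{k^2N}{N+26k}.
\end{equation}
Consequently, $\red(c)\,\bigl(k^2-r(c)\bigr)\leq 26\,k\,r(c)$.
\end{theorem}

\begin{corollary}\label{C:main}
Let $M=\min\{m,k^2\}$. Then $r(c)\geq M-6M^{3/4}$.
\end{corollary}

The proof rests on a property of arbitrary covers.

\begin{lemma}\label{L:cover}
Let $(E_s)_{s\in S}$ be a finite family of sets with finite union $F$, and let $\tau$ be the least number of its members that cover $F$. There is $f\colon F\to[0,1]$ such that
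$$\sum_{u\in F}f(u)\geq\tau\qquad\text{and}\qquad\sum_{u\in E_s}f(u)^{25/13}\leq1\quad\text{for all } s\in S.$$
\end{lemma}

With exponent $2$ in place of $25/13$, this is a dual form of Lemma 2.2 of Hu and Zhang (2026). My argument needs an exponent strictly below $2$, because it charges each point the integral $\int_1^\infty\theta^{-a}\,d\theta$, where $1+1/a$ is the exponent. This integral converges only for $a>1$.

\subsection{The threshold}

Together with a construction from finite geometry, Corollary~\ref{C:main} determines when compromises are an asymptotically shortest explanation.

\begin{theorem}\label{T:threshold}
Consider a sequence of choices with menu-invariant compromise of positive extent, along which $m\to\infty$.
\begin{enumerate}[\rm(i)]
\item The ratio $r(c)/(\irr(c)+1)$ tends to $1$ if and only if $\liminf i^2/n\geq1$.
\item If $m\leq2k^2$ throughout, then $r(c)/\min\{m,k^2\}$ tends to $1$.
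\end{enumerate}
\end{theorem}

For instance, let $i\sim\alpha\sqrt n$, with $\alpha>0$ fixed. Then $\irr(c)\sim n$ regardless of $\alpha$. On the other hand, $r(c)\sim\alpha^2n$ for $1/\sqrt2<\alpha\leq1$, and $r(c)\sim n$ for $\alpha\geq1$. No choice at all needs more than $n$ rationales. Thus a DM who skips only $\sqrt n$ items is already almost as hard to explain as any DM can be.

\subsection{Large extents}

When the extent is at least about $\sqrt{2n}$, the redundancy can be computed exactly.

\begin{theorem}\label{T:exact}
Equality holds in \eqref{EQ:basic} if and only if $n\leq2i+1$. More generally, if $m<\binom{k+2}{2}$, then
$$\red(c)=\max\left\{g\in\{0,\dots,k\}\;:\;g(k+1)-\binom g2\leq m\right\}.$$
\end{theorem}

For the second consumer of Example~\ref{EX:large}, $k=13$ and $m=88$. The maximum is $g=8$, and so $r(c)=80$.

Closer to the threshold, Theorem~\ref{T:main} is still correct up to the value of its constant.

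\begin{theorem}\label{T:tight}
\begin{enumerate}[\rm(i)]
\item There is $k_0$ such that, if $k\geq k_0$ and $k<m\leq k^2-k^{1.53}$, then
$$\frac1{26}\cdot\frac{km}{k^2-m}\;\leq\;\red(c)\;\leq\;26\cdot\frac{km}{k^2-m}.$$
\item For infinitely many $k$, the choice with $m=k^2$ satisfies $r(c)\leq m-\frac15m^{3/4}$. Hence the exponent $3/4$ in Corollary~\ref{C:main} cannot be lowered.
\end{enumerate}
\end{theorem}

The exponent $1.53$ in part (i), rather than $3/2$, comes from the available bounds on gaps between primes.

\subsection{Small extents}

Far below the threshold, Theorem~\ref{T:char} makes the classical methods for cover-free families available. I record what they give. The lower bound follows the argument of F\"uredi (1996). The upper bounds are the construction of Kautz and Singleton (1964) and the usual random construction.

\begin{lemma}\label{L:small}
Let $m\geq k^2$ and $\lambda=\ln m/\ln k$. Then
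$$\frac{k^2\lambda}{24}\leq r(c)\leq\min\left\{2k^2\lceil\lambda\rceil^2,\;3k^2\ln m\right\}.$$
\end{lemma}

So $r(c)$ has order $k^2$ when $m^{\delta}\leq k\leq\sqrt m$, for any fixed $\delta>0$. In general the two bounds differ by a factor of order at most $\ln k$, which I do not remove.

\section{Relation with the literature}\label{S:lit}

\subsection{Counting rationales}

Kalai, Rubinstein, and Spiegler (2002) show that almost all choices need $n-1$ rationales, and Petralia (2026) shows that almost all choices have degree $n-1$. Inequality \eqref{EQ:basic} is therefore nearly tight for a typical choice, but this says nothing about a given procedure. The first paper also studies specific rules: the second-best procedure needs logarithmically many rationales, whereas the median procedure needs $(1-o(1))n$. The position picked by the median procedure grows with the menu. Theorem~\ref{T:threshold} shows that a fixed position of about $\sqrt n$ has the same effect, and that a position smaller by a constant factor does not.

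Demuynck (2011) proves that rationalizability by a fixed number of rationales, two or more, is NP-complete for general datasets. Barber\`a, de Clippel, Neme, and Rozen (2022) study DMs whose pick lies \textit{among} the top $k$ items, and focus on testability. A combinatorial relative of the present question is due to Dushnik (1950). He asks for few linear orders such that every element of every set of a given size comes first within that set in one of them.

\subsection{Cover-free families}

A family is \textit{$i$-cover-free} if no member is covered by at most $i$ others, with no distinction between earlier and later members. Erd\H{o}s, Frankl, and F\"uredi (1985) conjectured that such a family can have more members than points only if there are at least $(1-o(1))i^2$ points. The bound $\binom{i+2}{2}$ is due to Bassalygo (see D'yachkov and Rykov, 1983), and the count in the proof of Theorem~\ref{T:exact} follows his idea. Shangguan and Ge (2016) obtained about $0.86\,i^2$. Huang and Liu (2026) proved the conjecture, and Hu and Zhang (2026) proved its strong form, with $(i+1)^2$ points.

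Every cover-free family is an ordered cover-free sequence, so constructions carry over to my setting. Lower bounds do not. The singletons of a $k$-point set, followed by the whole set, already form an ordered $i$-cover-free sequence with more terms than points. Hu and Zhang split a linear dependence among the sets into two sides, and cover the members of the heavier side by those of the lighter one. In a sequence, these need not come earlier. Theorem~\ref{T:main} shows that $k^2$ nevertheless remains the threshold for a proportional gain, and Theorem~\ref{T:tight} measures the smaller gains that occur before it.

The closest earlier tool is the inequality $\tau^2\leq\sum_u\rho_u^{-1}$ of Hu and Zhang. Here $\rho_u>0$ is the probability that a random member of the family, drawn from any distribution, contains $u$. Lemma~\ref{L:cover} implies it by the Cauchy--Schwarz inequality, and also yields $\tau^{25/12}\leq\sum_u\rho_u^{-13/12}$ by H\"older's inequality. Both proofs remove one member at a time. Theirs relies on a theorem of Stehl\'{\i}k about critical hypergraphs, and mine on the first-order conditions for an optimal weighting.

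Finally, \eqref{EQ:johnson} has the shape of the bound $t\geq k^2N/(N+k-1)$ of Johnson (1962) for $k$-element sets that pairwise share at most one point. That bound itself fails for resistant sequences, for every $k\geq2$. Take as points the edges of the complete graph on $k+1$ vertices, and list the $k+1$ stars, followed by the set of all edges. A cover of the last set that uses $h$ stars has at least $h+\binom{k+1-h}{2}\geq k$ members. So the sequence is $k$-resistant, with $N=k+2$ and $t=\binom{k+1}{2}<k^2(k+2)/(2k+1)$.

\section{Concluding remarks}\label{S:end}

Compromises are a narrow and easily interpreted class of rationales. For a DM with menu-invariant compromise of positive extent, and as $n-i$ grows, arbitrary rationales shorten the explanation by a vanishing fraction exactly when $i\geq(1-o(1))\sqrt n$. Below that threshold the two measures separate. For extent $1$ the degree of irrationality is exponential in the number of rationales.

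Three questions are left open. The first is the best exponent in Lemma~\ref{L:cover}. The three edges of a triangle rule out anything below $\ln2/\ln(3/2)\approx1.71$, and any improvement on $25/13\approx1.92$ would lower the constant $26$ in Theorem~\ref{T:main}. The second is the asymptotic value of $r(c)$ when $m>2k^2$. The third is whether the factor $\ln k$ left by Lemma~\ref{L:small} can be removed.

\section*{Appendix: Proofs}

Let $\rhd$ be the order that generates $c$, and label the alternatives so that
$$x_1\rhd\cdots\rhd x_i\rhd y_1\rhd\cdots\rhd y_m .$$
Put $H=\{x_1,\dots,x_i\}$. If $c(A)\in H$, then fewer than $i$ alternatives are better than $c(A)$, so $|A|\leq i$. Therefore
\begin{equation}\label{EQ:H}
c(A)\in H\quad\Longrightarrow\quad c(A)\text{ is the $\rhd$-worst element of $A$, and }A\subseteq H.
\end{equation}

\proofof{Lemma~\ref{L:degree}}
Let $\rhd'$ be the ranking $y_1,\dots,y_m,x_i,\dots,x_1$. The compromise $\rhd'_{j-1}$ has $y_j$ on top, so it explains every menu from which $y_j$ is chosen. By \eqref{EQ:H}, $\rhd'_0$ explains the remaining menus. Hence $\irr(c)\leq m-1$.

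Conversely, suppose that $\{\rhd''_0,\dots,\rhd''_h\}$ explains $c$. These orders agree on the alternatives outside the top $h$ of $\rhd''$. For $j<l$, one has $c(\{y_j,y_l\})=y_l$ and $c(H\cup\{y_j,y_l\})=y_j$, so the orders do not all agree on $y_j$ and $y_l$. Thus at most one of $y_1,\dots,y_m$ lies outside the top $h$, and $h\geq m-1$. \qed

\proofof{Theorem~\ref{T:char}}
\textbf{(i) implies (ii).} Let $(\succ_u)_{u\in T}$ explain $c$, where $|T|=t$ and repetitions are allowed. Define
$$F_j=\bigl\{u\in T: y_j=\max(\{y_j,\dots,y_m\},\succ_u)\bigr\}.$$
Take $J\subseteq\{1,\dots,j-1\}$ with $|J|\leq i$, and let
$$A=\{x_1,\dots,x_{i-|J|}\}\cup\{y_l:l\in J\}\cup\{y_j,\dots,y_m\}.$$
Exactly $i$ members of $A$ are better than $y_j$. So $c(A)=y_j$, and $y_j=\max(A,\succ_u)$ for some $u$. Then $u\in F_j$. For $l\in J$ one has $y_j\succ_uy_l$ and $l<j$, so $u\notin F_l$. Hence $F_j\not\subseteq\bigcup_{l\in J}F_l$.

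\textbf{(ii) implies (i).} Given the sequence $F_1,\dots,F_m$ on $T$, let $Y_u=\{y_j:u\in F_j\}$. Let $\succ_u$ rank $Y_u$ first, according to $\rhd$, and then $X\setminus Y_u$, according to the reverse of $\rhd$. If $c(A)\in H$, then every $\succ_u$ explains $A$, by \eqref{EQ:H}. If $c(A)=y_j$, then at most $i$ indices $l<j$ satisfy $y_l\in A$. Choose $u\in F_j$ outside all the corresponding sets $F_l$. Then $y_j$ is the $\rhd$-best element of $A\cap Y_u$, so $y_j=\max(A,\succ_u)$.

\textbf{(ii) implies (iii).} Delete every term that contains a point belonging to no earlier term. At most $t$ terms are deleted. Suppose that a surviving term $F_j$ is covered by at most $i$ sets, each a singleton or an earlier surviving term. Discard the singletons outside $F_j$. Each remaining singleton lies in an earlier term of the original sequence, and can be replaced by it. This covers $F_j$ by at most $i$ earlier terms, which is impossible. So the surviving terms form a $k$-resistant sequence, of length at least $m-t$.

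\textbf{(iii) implies (ii).} List the $t$ singletons, then a longest $k$-resistant sequence, and keep the first $m$ terms. \qed

\proofof{Lemma~\ref{L:cover}}
Put $a=13/12$ and $p=(a+1)/a=25/13$. A \textit{weighting} is a vector $\mu\in[0,\infty)^S$ for which all the degrees $d(u)=\sum_{s:\,u\in E_s}\mu_s$, $u\in F$, are positive. Define
$$\Psi(\mu)=a\sum_{s\in S}\mu_s+\sum_{u\in F}d(u)^{-a}.$$
The sublevel sets of $\Psi$ are compact, so $\Psi$ has a minimizer. At a minimizer, neither increasing one coordinate nor rescaling $\mu$ can lower $\Psi$. Differentiating in these directions gives
\begin{equation}\label{EQ:foc}
\sum_{u\in E_s}d(u)^{-a-1}\leq1\quad\text{for all }s\in S,\qquad\qquad\sum_{s\in S}\mu_s=\sum_{u\in F}d(u)^{-a}.
\end{equation}
In particular all degrees are at least $1$. The function $f(u)=d(u)^{-a}$ then takes values in $[0,1]$, satisfies $\sum_{u\in E_s}f(u)^p\leq1$, and has total sum $\Psi(\mu)/(a+1)$. It remains to show that
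\begin{equation}\label{EQ:psi}
\Psi(\mu)\geq(a+1)\tau\qquad\text{for every weighting }\mu.
\end{equation}

I use induction on $|F|$. If $F=\varnothing$, then $\tau=0$ and there is nothing to prove. Otherwise, it suffices to consider a minimizer $\mu$. Let $u_0$ be a point of least degree $\delta\geq1$, and put
$$h=\frac{a+1-\delta^{-a}}{a}.$$
Since $a\delta+\delta^{-a}\geq a+1$, one has $0<h\leq\delta$. Obtain $\mu'$ from $\mu$ by multiplying the weight of every set containing $u_0$ by $1-h/\delta$. The total weight drops by $h$.

Draw a random index $\sigma$ among the $s$ with $u_0\in E_s$, giving $s$ probability $\mu_s/\delta$. Let $\pi_u$ be the probability that $u\in E_\sigma$. The degrees under $\mu'$ are $d'(u)=d(u)-\pi_uh$. I claim that
\begin{equation}\label{EQ:step}
d'(u)>0\quad\text{and}\quad(1-\pi_u)\,d'(u)^{-a}\leq d(u)^{-a}\qquad\text{for all }u\neq u_0.
\end{equation}
This is clear if $\pi_u=0$. If $\pi_u>0$, some $E_s$ contains both $u$ and $u_0$. As $d(u)\geq\delta$, \eqref{EQ:foc} gives $2d(u)^{-a-1}\leq1$, that is, $d(u)\geq\beta:=2^{12/25}$. The map $\theta\mapsto\theta+\theta^{-a}$ increases on $[\beta,\infty)$, where its derivative is at least $1-a/2$. Moreover $\beta^{-a}=\beta/2$ and $\beta>1.39>25/18$. Hence
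$$d(u)+d(u)^{-a}\geq\tfrac32\beta>\tfrac{25}{12}=a+1 .$$
It follows that $ah=a+1-\delta^{-a}\leq a+1-d(u)^{-a}\leq d(u)$, and so $d'(u)\geq d(u)(1-\pi_u/a)>0$. Bernoulli's inequality $(1-\pi_u/a)^a\geq1-\pi_u$ now gives \eqref{EQ:step}.

Since $u_0\in E_\sigma$ always, \eqref{EQ:step} shows that the expectation of $\sum_{u\in F\setminus E_\sigma}d'(u)^{-a}$ is at most $\sum_{u\neq u_0}d(u)^{-a}$. Fix an outcome $\sigma$ for which the sum does not exceed this bound. The family $(E_s\setminus E_\sigma)_{s\in S}$ has union $F\setminus E_\sigma$, needs at least $\tau-1$ members to cover it, and has $\mu'$ as a weighting. By induction,
$$(a+1)(\tau-1)\leq\Psi(\mu)-ah-\delta^{-a}=\Psi(\mu)-(a+1).$$
This proves \eqref{EQ:psi}. \qed

\proofof{Theorem~\ref{T:main}}
Keep $a=13/12$ and $p=(a+1)/a$. Let $F_1,\dots,F_N$ be a $k$-resistant sequence on a set $T$ of $t$ points.

\textit{Step 1: an inequality for each term.} Apply Lemma~\ref{L:cover} to the family formed by the singletons of $F_j$ and the sets $F_l\cap F_j$, $l<j$. Here $\tau\geq k$. After scaling down, this gives $f_j\colon F_j\to[0,1]$ such that
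$$\sum_{u\in F_j}f_j(u)=k,\qquad\sum_{u\in F_j\cap F_l}f_j(u)^p\leq1\quad\text{for all }l<j.$$
Let $w_1,\dots,w_N$ be positive numbers, to be chosen in Step 3. For $0\leq j\leq N$ and $u\in T$, put
$$b_j(u)=1+\sum_{l\leq j:\,u\in F_l}w_l,\qquad z_j=1+\frac1k\sum_{l\leq j}w_l .$$
For $j\geq1$ and $\theta\geq0$, using $f_j^p\leq f_j$,
$$\sum_{u\in F_j}f_j(u)^p\,\bigl(b_{j-1}(u)+\theta\bigr)\leq k(1+\theta)+\sum_{l<j}w_l=k(z_{j-1}+\theta).$$
H\"older's inequality, with the conjugate exponents $p$ and $a+1$, yields
$$k=\sum_{u\in F_j}f_j(u)\leq\bigl(k(z_{j-1}+\theta)\bigr)^{\frac a{a+1}}\Bigl(\sum_{u\in F_j}\bigl(b_{j-1}(u)+\theta\bigr)^{-a}\Bigr)^{\frac1{a+1}}.$$
Rearranging, and bounding a convex function below by its tangent,
\begin{equation}\label{EQ:local}
\sum_{u\in F_j}\bigl(b_{j-1}(u)+\theta\bigr)^{-a}\geq k(z_{j-1}+\theta)^{-a}\geq k\,z_{j-1}^{-a}\Bigl(1-\frac{a\theta}{z_{j-1}}\Bigr).
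\end{equation}

\textit{Step 2: summing over the sequence.} Integrate \eqref{EQ:local} over $\theta\in[0,w_j]$, and sum over $j$. On the left, the point $u$ contributes $\int_1^{b_N(u)}\theta^{-a}\,d\theta\leq1/(a-1)$. Therefore
\begin{equation}\label{EQ:global}
\frac t{a-1}\geq k\sum_{j=1}^Nw_j\,z_{j-1}^{-a}\Bigl(1-\frac{aw_j}{2z_{j-1}}\Bigr).
\end{equation}

\textit{Step 3: choosing the weights.} Let $L=2ak/(a-1)=26k$, and let $\varepsilon_j=L/(L+N-j)$ for $0\leq j\leq N$. Define recursively $w_j=\varepsilon_jz_{j-1}/a$, and write $\zeta_j=z_j^{1-a}$. Then \eqref{EQ:global} reads
\begin{equation}\label{EQ:sum}
\frac t{k^2}\geq\sum_{j=1}^N\frac{2\varepsilon_j-\varepsilon_j^2}{L}\,\zeta_{j-1}.
\end{equation}
Since $z_j=z_{j-1}\bigl(1+\varepsilon_j/(ak)\bigr)$, convexity gives $\zeta_j\geq(1-2\varepsilon_j/L)\,\zeta_{j-1}$. Also $\varepsilon_j\leq1$, and $\varepsilon_j-\varepsilon_{j-1}=\varepsilon_j\varepsilon_{j-1}/L\leq\varepsilon_j^2/L$. Hence
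$$(1-\varepsilon_{j-1})\zeta_{j-1}-(1-\varepsilon_j)\zeta_j\leq\Bigl(\varepsilon_j-\varepsilon_{j-1}+\frac{2\varepsilon_j(1-\varepsilon_j)}L\Bigr)\zeta_{j-1}\leq\frac{2\varepsilon_j-\varepsilon_j^2}L\,\zeta_{j-1}.$$
Sum over $j$. As $\zeta_0=1$ and $\varepsilon_N=1$, the left side telescopes to $1-\varepsilon_0=N/(N+L)$. Together with \eqref{EQ:sum}, this proves \eqref{EQ:johnson}.

Finally, \eqref{EQ:johnson} is equivalent to $N(k^2-t)\leq26kt$. By Theorem~\ref{T:char}, there is a $k$-resistant sequence of length $m-r(c)=\red(c)$ on $r(c)$ points. The second claim follows. \qed

\proofof{Corollary~\ref{C:main}}
Write $r=r(c)$, and assume that $D=M-r$ is positive. Then $\red(c)\geq D$. Since $k\geq\sqrt M$, also $k-r/k\geq\sqrt M-r/\sqrt M=D/\sqrt M$. Theorem~\ref{T:main} gives $D^2/\sqrt M\leq26r\leq26M$, so $D\leq6M^{3/4}$. \qed

\medskip

The remaining proofs use three facts.
\begin{enumerate}[\rm(F1)]
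\item Sets of size $k$ that pairwise share at most one point form a $k$-resistant sequence, in any order.
\item If $q$ is prime and $2\leq s\leq q$, there are $q^2$ sets of size $s$ on $sq$ points that pairwise share at most one point. They are the graphs of the affine maps of $\mathbb F_q$, restricted to $s$ fixed arguments.
\item If $0\leq t\leq m$, then $\red(c)\geq\min\{m-t,N_k(t)\}$. Indeed, if $g$ is this minimum, then $N_k(m-g)\geq N_k(t)\geq g$, and Theorem~\ref{T:char} gives $r(c)\leq m-g$.
\end{enumerate}

\proofof{Theorem~\ref{T:threshold}}
Let $q$ be the least prime with $q\geq k$. By the prime number theorem, $q/k\to1$ as $k\to\infty$. Taking disjoint copies of the family in (F2), with $s=k$, shows that
\begin{equation}\label{EQ:copies}
N_k(t)\geq\left\lfloor\frac t{kq}\right\rfloor q^2\geq t-kq\qquad\text{for all }t.
\end{equation}

(i) Recall that $\irr(c)+1=m$. If $\liminf i^2/n\geq1$, then $\min\{m,k^2\}/m\to1$. Corollary~\ref{C:main} and \eqref{EQ:basic} give $r(c)/m\to1$.

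Conversely, let $r(c)/m\to1$. Suppose that $k^2\leq(1-\eta)m$ along a subsequence, for some $\eta>0$. Passing to a further subsequence, either $k$ is constant or $k\to\infty$. In both cases $kq\leq(1-\eta/2)m$ eventually. By \eqref{EQ:copies} and Theorem~\ref{T:char},
$$r(c)\leq\left\lceil\frac{m+kq}2\right\rceil\leq\Bigl(1-\frac\eta4\Bigr)m+1,$$
a contradiction. So $\liminf k^2/m\geq1$. In particular $i\to\infty$, and $n/i^2=m/i^2+1/i$ has upper limit at most $1$.

(ii) Here $k\to\infty$. By \eqref{EQ:copies}, $kq+N_k(kq)\geq kq+q^2\geq2k^2\geq m$. Hence $r(c)\leq\min\{m,kq\}=(1+o(1))\min\{m,k^2\}$. Corollary~\ref{C:main} gives the matching lower bound. \qed

\proofof{Theorem~\ref{T:exact}}
I first show that, for $0\leq g\leq k+1$,
\begin{equation}\label{EQ:few}
N_k(t)\geq g\quad\Longleftrightarrow\quad t\geq gk-\binom g2 .
\end{equation}
In a $k$-resistant sequence, $F_j$ has at least $k-j+1$ points outside its $j-1$ predecessors. Otherwise these predecessors and at most $k-j$ singletons would cover it. Summing over $j\leq g$ proves the implication from left to right. For the converse, take $g$ sets, give each pair of them a common point of its own, and give each set $k-g+1$ further points. This uses $gk-\binom g2$ points, and (F1) applies.

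By Theorem~\ref{T:char}, $\red(c)\geq g$ holds if and only if $g<m$ and $N_k(m-g)\geq g$. For $g\leq k+1$, \eqref{EQ:few} turns this into $m\geq g(k+1)-\binom g2$. For $g=1$ the condition is $n\geq2i+2$, which proves the first claim. For $g=k+1$ it is $m\geq\binom{k+2}2$. So $\red(c)\leq k$ when $m<\binom{k+2}2$, and the formula follows. \qed

\proofof{Theorem~\ref{T:tight}}
The proof uses the following construction.

\begin{lemma}\label{L:construction}
Let $q$ be a prime, let $s$ be an integer with $\sqrt q\leq s\leq q/2$, and let $k=q+s$. Then $N_k(qk)\geq q^2/(4s)$.
\end{lemma}

\begin{proof}
Let $\ell=\lfloor q/(2s)\rfloor$, so that $\ell\geq q/(4s)$. Take $\ell$ parallel classes of lines in the plane $\mathbb F_q^2$. Each class has $q$ lines, with $q$ points each. By Bertrand's postulate there is a prime $q'$ with $s\leq q'\leq2s$. For each class, add $sq'\leq2s^2$ new points. By (F2) they carry $q'^2\geq q$ sets of size $s$ that pairwise share at most one point. Enlarge each line of the class by a different one of these sets.

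The $\ell q$ enlarged lines have size $k$. Two from different classes share exactly one point, in the plane. Two from the same class share at most one point, a new one. The number of points is at most $q^2+2\ell s^2\leq q^2+qs=qk$. The claim follows from (F1).
\end{proof}

(i) The upper bound follows from Theorem~\ref{T:main}, since $r(c)\leq m<k^2$. For the lower bound, put $G=k^2-m\geq k^{1.53}$.

Suppose first that $G>k^2/12$. Let $g=\lfloor m/(k+1)\rfloor\geq1$. There are $g$ disjoint sets of size $k$ on $m-g$ points, so $\red(c)\geq g$ by (F1) and (F3). Since $m\leq g(k+1)+k\leq g(2k+1)$, for $k\geq6$ one has
$$\red(c)\geq\frac m{2k+1}\geq\frac{12m}{26k}>\frac{km}{26G}.$$

Suppose now that $G\leq k^2/12$. Baker, Harman, and Pintz (2001) prove that $[x-x^{0.525},x]$ contains a prime for every sufficiently large $x$. Apply this to $x=k-2G/k\geq5k/6$, noting that $x^{0.525}\leq G/k$. For large $k$, there is a prime $q$ such that $s=k-q$ lies in $[2G/k,3G/k]$. Then $s\leq k/4$ and $q\geq3k/4$, and $\sqrt q\leq s\leq q/2$. Moreover $qk=k^2-sk\leq m-G$. By Lemma~\ref{L:construction} and (F3),
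$$\red(c)\geq\min\Bigl\{G,\frac{q^2}{4s}\Bigr\}\geq\min\Bigl\{G,\frac{3k^3}{64G}\Bigr\}\geq\frac{km}{26G},$$
where the last step uses $G^2\geq k^3\geq km$.

(ii) Let $q$ be a large prime, $s=\lceil\sqrt q\,\rceil$, $k=q+s$, and $m=k^2$. Lemma~\ref{L:construction} and (F3) give
$$\red(c)\geq\min\Bigl\{ks,\frac{q^2}{4s}\Bigr\}=\Bigl(\frac14-o(1)\Bigr)m^{3/4}\qquad\text{as }q\to\infty,$$
which proves the claim. \qed

\proofof{Lemma~\ref{L:small}}
\textbf{Lower bound.} Let $t=r(c)$. First, $t\geq k^2/2$. Indeed, if $t<\binom{k+1}2$, then $N_k(t)\leq k$ by \eqref{EQ:few}, and so $t\geq m-k\geq k^2/2$. This settles the case $\lambda\leq6$.

Let $\lambda>6$, and let $F_1,\dots,F_m$ be ordered $i$-cover-free on $t$ points. Put $v=\lceil t/\binom k2\rceil\leq t$. Call $j$ \textit{marked} if some nonempty subset of $F_j$ with at most $v$ points lies in no earlier term. Different marked indices have different such subsets, so there are at most $(et/v)^v\leq\bigl(e\binom k2\bigr)^v$ marked indices.

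Suppose that $j_1<\dots<j_k$ are unmarked. Then $F_{j_l}$ has more than $(k-l)v$ points outside $F_{j_1},\dots,F_{j_{l-1}}$. Otherwise these points could be split into at most $k-l$ pieces, each inside an earlier term, and $F_{j_l}$ would be covered by at most $i$ earlier terms. Summing over $l$ gives $t>v\binom k2\geq t$, a contradiction. Therefore
$$m\leq k-1+\Bigl(e\binom k2\Bigr)^v\leq k^{3v}.$$
So $v\geq\lambda/3$, and $t>\binom k2(\lambda/3-1)\geq k^2\lambda/24$.

\textbf{Upper bounds.} Let $D=\lceil\lambda\rceil$, and choose a prime $q\in[kD,2kD]$. Consider the graphs of the polynomials of degree less than $D$ over $\mathbb F_q$, restricted to $kD$ fixed arguments. There are $q^D\geq m$ of them, on at most $2k^2D^2$ points. Each has $kD$ points, and any two share fewer than $D$. So none is covered by $i$ others, and Theorem~\ref{T:char} applies.

For the other bound, take $t=\lfloor ek^2\ln m\rfloor+1\leq3k^2\ln m$ points, and put each of them in each of $m$ sets independently with probability $1/k$. Fix an index $j$ and a set $J$ of at most $i$ other indices. A given point lies in $F_j\setminus\bigcup_{l\in J}F_l$ with probability at least $\frac1k(1-\frac1k)^{k-1}\geq\frac1{ek}$. There are at most $m^k$ pairs $(j,J)$, and $m^ke^{-t/(ek)}<1$. Hence some outcome is ordered $i$-cover-free, and Theorem~\ref{T:char} applies again. \qed

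\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Baker, R.\,C., G. Harman, and J. Pintz (2001). The difference between consecutive primes, II. \textit{Proceedings of the London Mathematical Society} 83, 532--562.

Barber\`a, S., G. de Clippel, A. Neme, and K. Rozen (2022). Order-$k$ rationality. \textit{Economic Theory} 73, 1135--1153.

Demuynck, T. (2011). The computational complexity of rationalizing boundedly rational choice behavior. \textit{Journal of Mathematical Economics} 47, 425--433.

Dushnik, B. (1950). Concerning a certain set of arrangements. \textit{Proceedings of the American Mathematical Society} 1, 788--796.

D'yachkov, A.\,G., and V.\,V. Rykov (1983). A survey of superimposed code theory. \textit{Problems of Control and Information Theory} 12, 229--242.

Erd\H{o}s, P., P. Frankl, and Z. F\"uredi (1985). Families of finite sets in which no set is covered by the union of $r$ others. \textit{Israel Journal of Mathematics} 51, 79--89.

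F\"uredi, Z. (1996). On $r$-cover-free families. \textit{Journal of Combinatorial Theory, Series A} 73, 172--173.

Hu, Y., and L. Zhang (2026). A proof of the strong Erd\H{o}s--Frankl--F\"uredi cover-free conjecture. arXiv:2610.24442.

Huang, X., and H. Liu (2026). The asymptotic Erd\H{o}s--Frankl--F\"uredi cover-free conjecture. arXiv:2610.22021.

Johnson, S.\,M. (1962). A new upper bound for error-correcting codes. \textit{IRE Transactions on Information Theory} 8, 203--207.

Kalai, G., A. Rubinstein, and R. Spiegler (2002). Rationalizing choice functions by multiple rationales. \textit{Econometrica} 70, 2481--2488.

Kautz, W.\,H., and R.\,C. Singleton (1964). Nonrandom binary superimposed codes. \textit{IEEE Transactions on Information Theory} 10, 363--377.

Petralia, A.\,E. (2026). A measure of choice irrationality based on opposite judgments. arXiv preprint, January 2026.

Shangguan, C., and G. Ge (2016). New bounds on the number of tests for disjunct matrices. \textit{IEEE Transactions on Information Theory} 62, 7518--7521.

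\endgroup
\end{document}
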